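# DIMENSION-FREE BOUNDS FOR APPROXIMATE GLOBAL SOLUTIONS TO LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear program with equilibrium constraints, some of the variables must solve an affine variational inequality parametrized by the others. Muu and Quy proved that a branch-and-bound algorithm in the dual space of this problem converges if its iterates are bounded and its subdivision is locally exhaustive. We give a new subdivision of the dual space that needs neither assumption. Scale the inner constraints so that their normals have length at most one, and let $\kappa\ge 1$ bound the squared spectral norm of the matrix of normals. Our algorithm solves $(2\kappa)^{O(1/\varepsilon^2)}$ linear programs, whatever the numbers of variables and constraints. Unless it detects infeasibility, or unboundedness within the tolerance, it returns a point whose objective value is at most the global minimum. This point satisfies all constraints exactly, except that the residual of the stationarity equation may be $\varepsilon$ times the 1-norm of a multiplier vector. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor. Letting $\varepsilon$ tend to zero, with a slowly growing cap on the multipliers, eventually yields an exact global solution whenever one exists.

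*Key words and phrases.* Equilibrium constraint, complementarity, global optimization, branch-and-bound, approximation scheme.

## 1. Introduction

A linear program with equilibrium constraints asks for the best pair of a parameter $x\in R^n$ and an equilibrium $y\in R^m$ associated with it. It has the form

$$\min f(x,y)\quad\text{subject to } (x,y)\in D \text{ and } y \text{ solves VI}(x), \tag{P}$$

where the inner problem is

$$\text{find } y\in C(x) \text{ with } (v-y)^TF(x,y)\ge 0\ \text{ for all } v\in C(x). \tag{VI(x)}$$

Here $f$ and $F$ are affine, $D$ is a polyhedron, and $C(x)$ is given by $\ell$ inequalities that are affine in $(x,y)$. Bilevel linear programs and linear programs with complementarity constraints are special cases. For applications see [10].

Muu and Quy [15] solved (P) globally by branching in the space of the $\ell$ multipliers of the inner problem. Their main result, [15, Theorem 1], concerns a simplicial subdivision of this space. It states that, if the algorithm does not stop, the lower bounds converge to the optimal value and some cluster point of the iterates is optimal. The iterates are assumed to be bounded and the subdivision locally exhaustive, and no rate is given. Since a feasible point may never be found, they also stop when complementarity or stationarity holds within a tolerance [15, Remark 6].

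A related convergent method appears in [19]. Finite methods branch on the complementarity conditions. They include the second algorithm of [15], the logical Benders method of [6], which needs no boundedness, the branch-and-cut method of [20], and the recent solver [8]. Their general guarantee is that of enumerating the $2^\ell$ complementarity patterns. The method of [14] branches in the parameter space instead and is intended for small $n$. Buchheim and Duer [4] showed that solving bilevel linear programs exactly is fixed-parameter tractable in $\ell$, but W[P]-complete in $m$.

When a tolerance $\varepsilon$ is allowed, the best general bound we know comes from Maurey's lemma [16]: each point of the convex hull of vectors of length at most one lies within $1/\sqrt k$ of an average of $k$ of them. Enumerating these averages, as Barman [2] and Mintz and Aswani [13] do for other nonconvex problems, leads to $\ell^{O(1/\varepsilon^2)}$ convex subproblems. We regard this bound as known for (P) as well.

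In this paper we remove the dimension from the bound. Theorem 1 replaces $\ell^{O(1/\varepsilon^2)}$ by $(2\kappa)^{O(1/\varepsilon^2)}$, where $\kappa$ is the squared spectral norm of the scaled inner constraint matrix, taken to be at least one. One always has $\kappa\le\ell$. For complementarity constraints $\kappa=1$, and for box constraints $\kappa=2$, so in these cases the number of linear programs depends on $\varepsilon$ alone. The theorem also gives convergence to an exact solution without boundedness, exhaustiveness or monotonicity. The main new ingredient is the choice of the branching index. We take it from a multiplier vector that is nearly as spread out as possible, and we show that this bounds the depth of the tree independently of $\ell$.

Section 2 gives the dual formulation and defines approximate solutions. Section 3 contains the algorithm and the main theorem. Section 4 applies the same branching rule to the ordinary binary tree. Section 5 proves lower bounds.

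## 2. Preliminaries

Let

$$C(x)=\{y: s(x,y):=Ax+By+b\ge 0\},\qquad F(x,y)=Px+Qy+q,$$

with $b\in R^\ell$, and put

$$\Omega:=\{(x,y,z):\ (x,y)\in D,\ s(x,y)\ge 0,\ F(x,y)=B^Tz,\ z\ge 0\}.$$

By the Kuhn-Tucker theorem, the feasible points of (P) are the projections of those of

$$f_*:=\inf\{f(x,y):\ (x,y,z)\in\Omega,\ z^Ts(x,y)=0\}. \tag{CP}$$

We allow $f_*=\pm\infty$. Clearly $f_*=\min_I f_I$, where for $I\subseteq\{1,\dots,\ell\}$

$$f_I:=\inf\{f(x,y): (x,y,z)\in\Omega,\ s_i(x,y)=0\ (i\in I),\ z_i=0\ (i\notin I)\}. \tag{LP$_I$}$$

We write $\|\cdot\|$ for the Euclidean and the spectral norm. Note that $\|z\|_1$ is linear on $\Omega$.

Errors are measured through an $\ell\times p$ matrix $G$ whose rows $g_i$ satisfy $\|g_i\|\le1$. Put

$$\kappa:=\max\{1,\|G\|^2\}.$$

The main choices are $G=B$ and $G=[A\ B\ b]$, after the inner constraints have been scaled. Throughout, $0<\varepsilon\le 1$. As in [15], we use one multiplier $z$ for stationarity and another, $\lambda$, for complementarity.

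**Definition 1.** A point $(x,y,z,\lambda)$ is *$\varepsilon$-feasible* if

$$(x,y,z)\in\Omega,\quad \lambda\ge0,\quad \lambda^Ts(x,y)=0,\quad \|G^T(z-\lambda)\|\le\varepsilon\|z\|_1 .$$

It is an *$\varepsilon$-solution* if in addition $f(x,y)\le f_*$.

If the columns of $B$ are among those of $G$, an $\varepsilon$-feasible point satisfies

$$\|r\|\le\varepsilon\|z\|_1,\qquad\text{where } r:=F(x,y)-B^T\lambda. \tag{1}$$

Moreover $y$ solves VI$(x)$ exactly once $q$ is replaced by $q-r$. If $G=[A\ B\ b]$, then also

$$z^Ts(x,y)=(z-\lambda)^Ts(x,y)\le\varepsilon\|z\|_1\|(x,y,1)\|. \tag{2}$$

Inequalities (1) and (2) are relative forms of the two stopping criteria in [15, Remark 6].

**Definition 2.** A positive integer $h$ is *admissible* if $\|\sum_{i\in I}g_i\|\le\varepsilon h/2$ whenever $|I|\le h$.

Since $\|\sum_{i\in I}g_i\|^2\le\kappa|I|$, the integer $h=\lceil4\kappa/\varepsilon^2\rceil$ is always admissible.

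To keep the subproblems linear we replace the Euclidean ball by a polytope. Much finer approximations are known [3], but the following one suffices. Let $J$ be the least integer with $4^J\ge4p$, let $\mathcal A:=\{0,1,2^{-1},\dots,2^{-J}\}$, and put

$$\psi(\tau):=\max_{a\in\mathcal A}(2a|\tau|-a^2),\qquad U:=\Big\{v\in R^p:\sum_j\psi(v_j)\le1\Big\}.$$

For $\rho\ge0$, the condition $v\in\rho U$ is expressed by the following system, which is linear in $v$, $\rho$ and auxiliary variables $\xi_j$:

$$\xi_j\ge\pm2av_j-a^2\rho\quad(a\in\mathcal A,\ j\le p),\qquad \sum_j\xi_j\le\rho.$$

**Lemma 1.** *If $\|v\|\le1$, then $v\in U$. If $v\in U$, then $\|v\|\le3/2$.*

*Proof.* Since $2a|\tau|-a^2=\tau^2-(|\tau|-a)^2$, we have $0\le\psi(\tau)\le\tau^2$. This gives the first claim.

Let $v\in U$. Taking $a=1$ shows that $|v_j|\le1$. If $|v_j|\ge2^{-J}$, choose $a\in\mathcal A$ with $a\le|v_j|\le2a$. Then $\psi(v_j)\ge\frac34v_j^2$. Otherwise $v_j^2\le1/(4p)$. Hence $\|v\|^2\le\frac43+\frac14<\frac94$. □

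## 3. A dual subdivision branch-and-bound algorithm

Fix an admissible $h$ and put

$$k:=\lceil18/\varepsilon^2\rceil,\quad K:=\lfloor4k/3\rfloor,\quad \Delta:=\min\{\ell,4h\},\quad N:=\binom{\Delta+K+1}{K+1}.$$

For nonzero $z\ge0$, let $\pi(z):=z/\|z\|_1$ be the corresponding point of the unit simplex. The algorithm selects a few coordinates of $\pi(z)$ and rounds them to multiples of $1/k$.

A *node* $T$ consists of an ordered list $H(T)$ of distinct indices, together with integers $c_i\ge0$, $i\in H(T)$, whose sum is at most $K$. Its *depth* is $|H(T)|$. The root has the empty list. Let $\Omega(T)$ be the polyhedron of all $(x,y,z)\in\Omega$ such that

$$s_i(x,y)=0\quad\text{for all } i\in H(T)\text{ with } c_i>0, \tag{3}$$

$$\sum_{i\in H'}\Big(z_i-\frac{c_i}{k}\|z\|_1\Big)g_i\in\frac\varepsilon3\|z\|_1\,U\quad\text{for every initial segment } H'\text{ of } H(T). \tag{4}$$

To a point of $\Omega(T)$ we attach the multiplier

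$$\lambda_i:=\frac{c_i}{k}\|z\|_1\quad(i\in H(T)),\qquad\lambda_i:=0\quad(i\notin H(T)). \tag{5}$$

An index $i$ is *heavy* at this point if $i\notin H(T)$ and $z_i>\|z\|_1/h$.

### The Relaxed Problems

We measure how spread out $z$ is by

$$\varphi_T(z):=\sum_{i\notin H(T)}\min\Big\{z_i,\frac{\|z\|_1}{2h}\Big\}.$$

On $R^\ell_+$ this function is concave and positively homogeneous, and $0\le\varphi_T(z)\le\|z\|_1$. For $j=0,1,\dots,4h+1$ consider

$$\beta(T,j):=\inf\Big\{f(x,y):(x,y,z)\in\Omega(T),\ \varphi_T(z)\ge\frac{j}{4h}\|z\|_1\Big\}. \tag{RCP}$$

With one auxiliary variable for each minimum, this is a linear program. The last constraint always holds when $z=0$, and for $j=4h+1$ it is equivalent to $z=0$.

If $\beta(T,j)$ is finite, we fix an optimal solution once and for all. If $\beta(T,j)=-\infty$, we fix a feasible half-line along which $f\to-\infty$ and the set of heavy indices is constant. This is possible because each $z_i-\|z\|_1/h$ is affine on a feasible half-line, so its sign is eventually constant.

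For real $t\ge\beta(T,j)$, let $w(T,j,t)$ be the fixed solution, or the first point of the fixed half-line with $f\le t$. Its heavy indices do not depend on $t$.

### The Subdivision

For a real number $t$, the following procedure builds a tree, starting at the root.

**TEST$(t)$.** Treat each generated node $T$ as follows.

1. Solve the $4h+2$ programs (RCP). If $\beta(T,0)>t$, delete $T$. Otherwise let $j$ be the largest integer with $\beta(T,j)\le t$, and let $w:=w(T,j,t)$.
2. If $w$ has no heavy index, *accept* $T$.
3. If $w$ has a heavy index, let $i$ be the smallest one and *branch* $T$. The children are obtained by appending $i$ to $H(T)$, with each value of $c_i$ that keeps the sum at most $K$.

The test *succeeds* if some node is accepted, and *fails* otherwise.

The next lemma is the key to the method. Bounding a search tree by the change in the value of a relaxation is a familiar device in parameterized algorithms [9]. Here the quantity that changes is the spread $\varphi_T$.

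**Lemma 2.** *Every node generated by TEST$(t)$ has depth less than $4h$. There are at most $N$ such nodes.*

*Proof.* Put $\theta:=1/(2h)$. Let $T$ be a branched node, with $j$, $w$ and $i$ as in the procedure. Since $w$ has a heavy index, its multiplier is nonzero, so $j\le4h$. Hence $\beta(T,4h+1)>t$, and no point of $\Omega(T)$ with $f\le t$ has $z=0$. Define

$$X(T):=\{\pi(z):(x,y,z)\in\Omega(T),\ f(x,y)\le t\},\qquad\sigma(T):=\sup_{X(T)}\varphi_T\le1 .$$

The set $X(T)$ contains the midpoint of any two of its points $\pi(z)$ and $\pi(z')$. To see this, combine the underlying points with weights proportional to $1/\|z\|_1$ and $1/\|z'\|_1$.

Let $u\in X(T)$ correspond to $w$. Then $u_i>2\theta$, so $\sigma(T)\ge\theta$. We have $\varphi_T(u)\ge j\theta/2$, while $\beta(T,j+1)>t$ gives $\sigma(T)\le(j+1)\theta/2$. Thus

$$\varphi_T(u)\ge\sigma(T)-\theta/2. \tag{6}$$

Let $T'$ be a child of $T$ that is also branched, and let $u'\in X(T')\subseteq X(T)$. The point $\bar u:=(u+u')/2$ lies in $X(T)$, and $\bar u_i>\theta$. Therefore $\varphi_T=\theta+\varphi_{T'}$ at both $u$ and $\bar u$. By concavity and (6),

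$$\sigma(T)\ge\varphi_T(\bar u)\ge\theta+\tfrac12\varphi_{T'}(u)+\tfrac12\varphi_{T'}(u')\ge\theta+\tfrac12\big(\sigma(T)-\tfrac32\theta\big)+\tfrac12\varphi_{T'}(u').$$

Taking the supremum over $u'$ gives

$$\sigma(T')\le\sigma(T)-\theta/2 .$$

So a branched node of depth $d$ satisfies $\theta\le1-d\theta/2$, that is, $d\le4h-2$. This proves the first claim.

All depths are therefore at most $\Delta$. Within one run, a node is determined by its sequence of integers $c_i$. There are $\binom{d+K}{K}$ such sequences of length $d$, and $\sum_{d=0}^\Delta\binom{d+K}{K}=N$. □

The second part of the following lemma is a version of Maurey's argument in which the coordinates are rounded one at a time, by the method of conditional expectations [17].

**Lemma 3.** (i) *A point of $\Omega(T)$ without heavy indices, together with the multiplier (5), is $\varepsilon$-feasible. In particular, a successful TEST$(t)$ yields an $\varepsilon$-feasible point with $f\le t$.*

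(ii) *If (CP) has a feasible point with $f\le t$, then TEST$(t)$ succeeds.*

*Proof.* (i) By (3), $\lambda^Ts(x,y)=0$. If $z=0$, then $\lambda=0$ and we are done. Otherwise write

$$G^T(z-\lambda)=\sum_{i\in H(T)}(z_i-\lambda_i)g_i+\sum_{i\notin H(T)}z_ig_i .$$

By (4) and Lemma 1, the first sum has norm at most $\varepsilon\|z\|_1/2$.

The numbers $hz_i/\|z\|_1$, $i\notin H(T)$, lie in $[0,1]$ and have sum at most $h$. They therefore form a convex combination of incidence vectors of sets with at most $h$ elements. Since $h$ is admissible, the second sum also has norm at most $\varepsilon\|z\|_1/2$.

(ii) Let $w^*=(x^*,y^*,z^*)$ be such a point. If $z^*=0$, then $j=4h+1$ at the root. The point chosen there has $z=0$, so the root is accepted.

Otherwise put $u:=\pi(z^*)$ and $\hat g_i:=(g_i,1)\in R^{p+1}$, and define

$$e(T):=\sum_{i\in H(T)}(u_i-c_i/k)\,\hat g_i .$$

Call $T$ *good* if $w^*\in\Omega(T)$ and

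$$\|e(T)\|^2\le\frac2k\sum_{i\in H(T)}u_i . \tag{7}$$

The root is good, and a good node is never deleted. Since the tree is finite, it suffices to show that a good node $T$ branched on an index $i$ has a good child.

Let $c$ be the random variable with values in $\{\lfloor ku_i\rfloor,\lceil ku_i\rceil\}$ and mean $ku_i$. Its variance is at most $ku_i$, and $\|\hat g_i\|^2\le2$. Hence

$$E\,\|e(T)+(u_i-c/k)\hat g_i\|^2\le\|e(T)\|^2+2u_i/k .$$

So some value $c_i$ of $c$ gives an extension $T'$ satisfying (7). In particular $\|e(T')\|\le\sqrt{2/k}\le\varepsilon/3$.

The last component of $e(T')$ shows that the integers of $T'$ have sum at most $k(1+\varepsilon/3)\le4k/3$. Thus $T'$ is a child of $T$. The first $p$ components and Lemma 1 show that $w^*$ satisfies the new constraint (4). Finally, $c_i>0$ implies $u_i>0$ and hence $s_i(x^*,y^*)=0$, so (3) holds too. Therefore $T'$ is good. □

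It remains to choose $t$. Bisection would need initial bounds and would make the count depend on the data. We use Megiddo's parametric search [12] instead.

**ALGORITHM 1.** Set $t_-:=-\infty$ and $t_+:=+\infty$, and let $\Gamma_0$ consist of the root.

*Iteration $d$* $(d=0,1,\dots)$.

a) If $\Gamma_d=\emptyset$, terminate. Return $\beta:=t_+$ and the stored point, if there is one.

b) Compute $\beta(T,j)$ for all $T\in\Gamma_d$ and all $j$. While some of these values lie in the open interval $(t_-,t_+)$, let $t$ be a median element of the set of such values and run TEST$(t)$. If it succeeds, set $t_+:=t$ and store the $\varepsilon$-feasible point found. If it fails, set $t_-:=t$.

c) Choose a real $t\in(t_-,t_+)$ and treat the nodes of $\Gamma_d$ as TEST$(t)$ does. If a node is accepted, terminate. Return $\beta:=-\infty$ and the half-line of the program selected at that node. Otherwise let $\Gamma_{d+1}$ be the set of children generated, and go to iteration $d+1$.

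**Theorem 1.** (i) *Algorithm 1 terminates after solving $O(h^2(h+K)N)$ linear programs. For $h=\lceil4\kappa/\varepsilon^2\rceil$ this number is*

$$O\big(\kappa^3\varepsilon^{-6}(5\kappa)^{27/\varepsilon^2}\big).$$

*The implied constants are absolute.*

(ii) *The returned value satisfies $\beta\le f_*$. If $\beta=+\infty$, then (P) is infeasible. If $\beta$ is finite, the returned point is an $\varepsilon$-solution with $f(x,y)\le\beta$. If $\beta=-\infty$, the algorithm returns a half-line of $\varepsilon$-feasible points along which $f\to-\infty$.*

(iii) *Suppose that the columns of $B$ are among those of $G$. Let $R_\nu\to\infty$ and $\varepsilon_\nu R_\nu\to0$. Run the algorithm with tolerance $\varepsilon_\nu$ and with the constraint $\|z\|_1\le R_\nu$ added to $\Omega$, and let $\beta_\nu$ be the returned value. Then $\beta_\nu\to f_*$ in $[-\infty,+\infty]$.*

*If $f_*$ is finite, there is a constant $M$, depending on the problem, such that for all large $\nu$ a point $(x^\nu,y^\nu,z^\nu,\lambda^\nu)$ is returned and*

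$$f_*-M\varepsilon_\nu R_\nu\le f(x^\nu,y^\nu)\le\beta_\nu\le f_* .$$

*In this case every cluster point of $\{(x^\nu,y^\nu)\}$ is a global optimal solution of (P). Moreover, for all large $\nu$, the single program (LP$_I$) with $I=\operatorname{supp}\lambda^\nu$ gives an exact global optimal solution.*

*Proof.* We always have $t_-<t_+$, and the interval only shrinks. After step b) of iteration $d$, no value $\beta(T,j)$ with $T\in\Gamma_0\cup\dots\cup\Gamma_d$ lies in $(t_-,t_+)$. For these nodes and every real $t\in[t_-,t_+)$, the inequality $\beta(T,j)\le t$ is therefore equivalent to $\beta(T,j)\le t_-$. By induction on $d$ we obtain:

(∗) For all real $t\in[t_-,t_+)$, the sets $\Gamma_0,\dots,\Gamma_d$ are the first levels of the tree of TEST$(t)$. Whether a node in them is deleted, accepted or branched, and on which index, does not depend on $t$.

(i) By (∗) and Lemma 2, at most $\Delta+1$ of the sets $\Gamma_d$ are nonempty, and together they contain at most $N$ nodes. Put $N':=(4h+2)N$. Each test solves at most $N'$ programs and removes at least half of the distinct values remaining in $(t_-,t_+)$. So an iteration runs at most $1+\log_2N'$ tests. The total number of programs is at most

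$$N'\big[1+(\Delta+1)(1+\log_2N')\big].$$

This is $O(h^2(h+K)N)$, because $N\le2^{\Delta+K+1}$ and $\Delta\le 4h$.

We have $24/\varepsilon^2\le K+1\le27/\varepsilon^2$. For $h=\lceil4\kappa/\varepsilon^2\rceil$ we also have $\Delta\le20\kappa/\varepsilon^2$. Hence

$$N\le\Big(e\Big(1+\frac{\Delta}{K+1}\Big)\Big)^{K+1}\le\Big(\frac{11e\kappa}{6}\Big)^{K+1}\le(5\kappa)^{27/\varepsilon^2}.$$

(ii) Suppose that the algorithm stops in step a). By (∗), TEST$(t)$ fails for every real $t\in[t_-,t_+)$. Lemma 3(ii) gives $f_*\ge t_+=\beta$. If $t_+$ is finite, the stored point is $\varepsilon$-feasible and has $f\le t_+$.

Suppose that it stops in step c), with an accepted node $T$ and selected integer $j$. If $t_-$ were real, TEST$(t_-)$ would succeed by (∗), whereas it failed. So $t_-=-\infty$, and $\beta(T,j)\le t_-$ gives $\beta(T,j)=-\infty$. The half-line thus exists. It has no heavy indices, so its points are $\varepsilon$-feasible by Lemma 3(i).

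(iii) The preceding proofs remain valid when a linear constraint is added to $\Omega$. Hence $\beta_\nu\le f_*^\nu$, where $f_*^\nu$ is the value of (CP) with the constraint $\|z\|_1\le R_\nu$. If $f_*=-\infty$, then $f_*^\nu\to-\infty$ and we are done.

Assume $f_*>-\infty$. For an index set $I$ and $r\in R^m$, let $v_I(r)$ be the infimum of $f(x,y)$ subject to

$$(x,y)\in D,\quad s(x,y)\ge0,\quad s_i(x,y)=0\ (i\in I),$$
$$\lambda\ge0,\quad\lambda_i=0\ (i\notin I),\quad F(x,y)-B^T\lambda=r .$$

Then $v_I(0)=f_I>-\infty$. The vectors $r$ for which this program is feasible form a polyhedron, which is closed. So if $f_I=+\infty$, then $v_I=+\infty$ near $0$. If $f_I$ is finite, an optimal dual solution for $r=0$ is dual feasible for every $r$, and weak duality gives $v_I(r)\ge f_I-M\|r\|$. One constant $M$ serves for all $I$.

Together with (1), this shows the following for large $\nu$. Every $\varepsilon_\nu$-feasible point with $\|z\|_1\le R_\nu$ satisfies

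$$f_I<+\infty\quad\text{and}\quad f(x,y)\ge f_I-M\varepsilon_\nu R_\nu,\qquad\text{where } I=\operatorname{supp}\lambda. \tag{8}$$

If $f_*=+\infty$, there is no such point, so $\beta_\nu=+\infty$ by (ii).

If $f_*$ is finite, it is attained, so $f_*^\nu=f_*$ for large $\nu$. Then $\beta_\nu\le f_*$, and (8) excludes $\beta_\nu=-\infty$. With $I_\nu:=\operatorname{supp}\lambda^\nu$ we obtain

$$f_*-M\varepsilon_\nu R_\nu\le f_{I_\nu}-M\varepsilon_\nu R_\nu\le f(x^\nu,y^\nu)\le\beta_\nu\le f_* .$$

There are only finitely many values $f_I$, so $f_{I_\nu}=f_*$ for all large $\nu$.

Finally, let $(x^\nu,y^\nu)\to(\bar x,\bar y)$ along a subsequence, on which we may assume $I_\nu=I$. Then $(\bar x,\bar y)\in D$, $s(\bar x,\bar y)\ge0$, and $s_i(\bar x,\bar y)=0$ for $i\in I$. The cone generated by the rows of $B$ indexed by $I$ is closed, so by (1) it contains $F(\bar x,\bar y)$. Thus $(\bar x,\bar y)$ is feasible for (P), and its value is $f_*$. □

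**Remark 1.** The programs (RCP) do not involve $t$. For rational data of encoding length $L$, including $G$ and $\varepsilon$, and for $h=\lceil4\kappa/\varepsilon^2\rceil$, the running time is therefore $(2\kappa)^{O(1/\varepsilon^2)}L^{O(1)}$.

**Remark 2.** Take $G=B$. If $C(x)=R^m_+$, then $\kappa=1$ for arbitrary $P$, $Q$ and $D$. If each inner constraint shares $y$-variables with at most $a$ others, then $\kappa\le a+1$ by Gershgorin's theorem applied to $GG^T$.

The count can be independent of the dimensions even when $\kappa$ is large. If $g_i^Tg_j\le\varepsilon^2/8$ for all $i\ne j$, then $\|\sum_{i\in I}g_i\|^2\le h+\varepsilon^2h^2/8$ for $|I|\le h$. So $h=\lceil8/\varepsilon^2\rceil$ is admissible, and $2^{O(1/\varepsilon^2)}$ programs suffice.

**Remark 3.** An $\varepsilon$-solution need not be feasible for (P), and one may exist when (P) is infeasible. In the following case it can be made feasible at a controlled cost. Let $G=B$ and $D=X\times R^m$, and let $y^TQy\ge\mu\|y\|^2$ for all $y$, with $\mu>0$. Suppose that (CP) has an optimal solution with $\|z\|_1\le R$.

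Compute an $\varepsilon$-solution with this constraint added to $\Omega$. Let $r$ be as in (1), and let $\hat y$ be the unique solution of VI$(x)$. Adding the variational inequalities satisfied by $y$ and $\hat y$ gives $\mu\|y-\hat y\|^2\le r^T(y-\hat y)$. Hence $(x,\hat y)$ is feasible for (P), and

$$f(x,\hat y)\le f_*+\varepsilon R\|\nabla_yf\|/\mu .$$

**Remark 4.** The constants have not been optimized, and we make no claim about practical performance. When $\kappa$ is comparable to $\ell$, the bound in terms of $\kappa$ does not improve on the enumeration described in Section 1. Part (iii) does not bound the index $\nu$ at which the solution becomes exact.

## 4. Branching by a binary tree of bounded depth

The same choice of branching index can be used in the binary tree of [15, Section 4]. This gives a bound that involves no matrix norm, for a different measure of infeasibility.

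Let $h$ be any positive integer. A node $T$ is now a pair of disjoint index sets $J_0(T)$ and $J_1(T)$. Put $H(T):=J_0(T)\cup J_1(T)$ and

$$\Omega(T):=\{(x,y,z)\in\Omega:\ z_i=0\ (i\in J_0(T)),\ s_i(x,y)=0\ (i\in J_1(T))\}.$$

Heavy indices, $\varphi_T$ and (RCP) are defined as before.

**ALGORITHM 2.** Run Algorithm 1 with these nodes. Branching on $i$ now creates two children, by adding $i$ to $J_0(T)$ or to $J_1(T)$. A successful test stores the point $w$ of an accepted node.

Call $(x,y,z)\in\Omega$ *$h$-complementary* if $z_i\le\|z\|_1/h$ whenever $s_i(x,y)>0$.

**Theorem 2.** *Algorithm 2 terminates after solving $O(h^3\,16^h)$ linear programs and returns $\beta\le f_*$. If $\beta$ is finite, it returns an $h$-complementary point with $f\le\beta$. If $\beta=-\infty$, it returns a half-line of such points along which $f\to-\infty$. Every $h$-complementary point satisfies*

$$z^Ts(x,y)\le h^{-1/\gamma}\,\|z\|_1\,\|s(x,y)\|_\gamma\qquad\text{for all } 1\le\gamma<\infty. \tag{9}$$

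*Proof.* The depth bound of Lemma 2 uses only three facts: $\Omega(T)$ is convex, $\Omega(T')\subseteq\Omega(T)$, and $H(T')=H(T)\cup\{i\}$. All three still hold, so each test generates fewer than $2^{4h}$ nodes.

Consider a point of $\Omega(T)$ without heavy indices. If $s_i(x,y)>0$, then $i\in J_0(T)$ or $i\notin H(T)$, so the point is $h$-complementary. Also, a feasible point of (CP) that lies in a branched node lies in one of its children. Hence TEST$(t)$ succeeds whenever (CP) has a feasible point with $f\le t$. These two facts replace Lemma 3, and the proofs of Theorem 1(i) and (ii) apply with $16^h$ in place of $N$.

For (9), let $\tilde z$ be the restriction of $z$ to the indices with $s_i(x,y)>0$, and let $1/\gamma+1/\gamma'=1$. Then

$$\|\tilde z\|_{\gamma'}\le\|\tilde z\|_1^{1-1/\gamma}\|\tilde z\|_\infty^{1/\gamma}\le h^{-1/\gamma}\|z\|_1,$$

and Hölder's inequality gives the claim. □

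## 5. Lower bounds

We first show that allowing a tolerance does not, by itself, shorten the usual binary tree.

**Example.** Let $n=m=\ell$, $C(x)=R^\ell_+$ and $F(x,y)=x$. Then $z=x$ and $s=y$, and $G=B$ is the identity. Let $f=\sum_i i\,x_i$, and let $D$ be given by

$$x\ge0,\qquad\sum_ix_i=1,\qquad x_i\le y_i\le1\ \ (i<\ell),\qquad y_\ell=0 .$$

For $i<\ell$, each of the branches $z_i=0$ and $s_i=0$ forces $x_i=0$. Thus $f_*=\ell$.

Suppose that a node leaves some index below $\ell$ unfixed, and let $i$ be the smallest such index. The minimum of $f$ over $\Omega(T)$ is $i<f_*$, and every minimizer has $z_i=s_i=1=\|z\|_1$. No $\lambda$ makes such a point $\varepsilon$-feasible for $\varepsilon<1$.

Consider a binary tree that closes a node only by this lower bound, or because a minimizer is $\varepsilon$-feasible. It has at least $2^{\ell-1}$ leaves, in any branching order. For fixed tolerances, Algorithms 1 and 2 solve a number of programs that is bounded independently of $\ell$.

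We now turn to arbitrary algorithms. The Exponential Time Hypothesis [7] states that, for some $\eta>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{\eta v})$. Under this hypothesis, the exponent in Remark 1 is optimal up to a constant factor.

**Theorem 3.** *Assume the Exponential Time Hypothesis. There is a constant $c>0$ such that, for each fixed $\kappa\in\{2,4,8,\dots\}$, no algorithm performs the following task in time $\kappa^{c/\varepsilon^2}L^{O(1)}$. Given a rational $\varepsilon\in(0,1]$ and a rational problem with $G=B$ and $\|B\|^2=\kappa$, return an $\varepsilon$-feasible point or correctly report that (P) is infeasible. This holds even if $f=0$, $F$ is constant and $\Omega$ is bounded.*

*Proof.* We protect the variables of a formula by an expander code [18], relaxed locally as in linear programming decoding [5].

Two known facts are needed. First, the binary entropy of $1/25$ is less than $1/4$. So by the Gilbert-Varshamov bound [11], for every large $d$ there is a binary linear code $\mathcal C_0$ of length $d$, dimension at least $3d/4$ and minimum distance at least $d/25$. Fix such a code, with $d$ even and $2\sqrt{d-1}+1\le d/50$.

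Second, by [1], for every large $V$ one can construct in polynomial time a $d$-regular graph on $V$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+1$ in absolute value.

*The problem.* Let $\kappa=2^a$, and take a 3-CNF formula with a large number $v$ of variables. Take the graph with $V=\lceil4v/(ad)\rceil$. Its number of edges $m=dV/2$ satisfies

$$2v\le am\le2v+ad/2 .$$

Order the edges at each vertex. Let $\mathcal C$ be the code of all binary edge labelings whose restriction to each vertex lies in $\mathcal C_0$. Its dimension is at least $m-Vd/4=m/2$. Gaussian elimination gives a set $E_0$ of at least $m/2$ edges on which the words of $\mathcal C$ take all possible values. Identify the variables of the formula with distinct pairs $(e,j)\in E_0\times\{1,\dots,a\}$.

The variables of (P) are $x_{e,\omega}$ and $y_e$, for edges $e$ and $\omega\in\{0,1\}^a$. Write $\xi^j_e:=\sum_\omega\omega_jx_{e,\omega}$. The polytope $D$ is defined by the following conditions.

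- We have $x\ge0$, and $\sum_\omega x_{e,\omega}=1$ and $y_e=1$ for every edge $e$.
- For each $j$, the restriction of $\xi^j$ to each vertex lies in the fixed polytope $\operatorname{conv}\mathcal C_0$.
- In each clause, the values $\xi^j_e$ or $1-\xi^j_e$ of the literals have sum at least one.

Put $s_{e,\omega}:=y_e-x_{e,\omega}$, $F:=(1,\dots,1)$ and $f:=0$. The rows of $B$ are unit vectors, and $B^TB$ is $\kappa$ times the identity. On $\Omega$ we have $\sum_\omega z_{e,\omega}=1$ for each $e$, so $\|z\|_1=m$ and $\Omega$ is bounded. Take $\varepsilon:=1/\lceil36\sqrt m\rceil$. For fixed $\kappa$, the construction takes time polynomial in $v$.

*A satisfiable formula gives a feasible point.* Extend a satisfying assignment to words $\xi^1,\dots,\xi^a\in\mathcal C$. Let $x_{e,\omega}=1$ for $\omega=(\xi^1_e,\dots,\xi^a_e)$, and $x_{e,\omega}=0$ otherwise. With $y=(1,\dots,1)$ and $z=x$ we obtain a feasible point of (CP).

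*An $\varepsilon$-feasible point gives a satisfying assignment.* Call an edge $e$ *bad* if $x_{e,\omega}<1$ for all $\omega$. For a bad edge all $\lambda_{e,\omega}$ vanish, so the $e$-th component of $B^T(z-\lambda)$ equals one. Hence there are at most $\varepsilon^2m^2\le m/1296$ bad edges.

Fix $j$, and let $E'$ be the set of edges with $0<\xi^j_e<1$. All these edges are bad. Suppose that $E'\ne\emptyset$, and let $W$ be the set of their endpoints.

At a vertex of $W$, the restriction of $\xi^j$ is a convex combination in which two distinct words of $\mathcal C_0$ have positive weight. These words differ on at least $d/25$ edges. All those edges belong to $E'$, so both of their ends lie in $W$. Evaluating the quadratic form of the adjacency matrix at the incidence vector of $W$, we get

$$\frac d{25}|W|\le\frac{d|W|^2}{V}+\frac d{50}|W| .$$

Thus $|W|\ge V/50$, and $|E'|\ge d|W|/50\ge m/1250$. This exceeds the number of bad edges, a contradiction. So all $\xi^j$ are binary, and the clause inequalities show that they satisfy the formula.

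*Conclusion.* An algorithm for the stated task therefore decides satisfiability. Since $1/\varepsilon^2\le37^2m$, we have

$$\kappa^{c/\varepsilon^2}\le2^{1369\,c\,am}=O(2^{2738\,c\,v})$$

for fixed $\kappa$. With $c=\eta/3000$, the stated running time contradicts the hypothesis. □
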